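\documentclass[a4paper,10pt,oneside]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\epsilon}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{Number variance from an independent copy: a short proof of the
functional limit theorem for symmetric $\alpha$-stable particles started
from a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent symmetric $\alpha$-stable particles, $0<\alpha\le 2$, are
started from a uniformly shifted lattice on the line. Hambly and Jones
showed that the rescaled fluctuations of their counting function converge
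weakly to a continuous Gaussian process. We give a short proof based on
comparing the system with an independent copy of itself. The comparison
reduces the variance to counting lattice points in an interval, and
tightness to the reflection principle for simple random walk. No cumulants
or chaining are needed. The formula for the averaged number variance, and
its divergence or saturation, are recovered along the way.
\end{abstract}

\section*{Introduction}

Given a point process on $\mathbb{R}$, let $N(I)$ be the number of its
points in an interval $I$. The variance of $N(I)$, averaged over the
position of $I$, is a function of the length $L$ of the interval, called the
\emph{averaged number variance}. It is linear for a Poisson process, and
slower growth indicates a more rigid configuration. If it has a finite limit
as $L\to\infty$, it is said to \emph{saturate}.

Johansson \cite{johansson} found saturation for non-colliding Brownian
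motions with equally spaced starting points. Hambly and Jones \cite{HJ} then
studied independent symmetric $\alpha$-stable particles started from
\begin{equation*}
u_j=a(j-\eps),\qquad j\in\mathbb{Z},\quad a>0,\quad
\eps\sim\mathrm{Uniform}[0,1].
\end{equation*}
They computed the averaged number variance and showed that it saturates
exactly when $\alpha>1$ (their Theorems 2 and 3). Their paper culminates in
a functional limit theorem (their Theorem 4): viewed on the spatial scale
$t^{1/\alpha}$, the fluctuations of the counting function at time $t$
converge to a Gaussian process whose covariance is built from the number
variance. Our purpose is to give a simpler proof of this theorem. We also
prove the two variance theorems, so nothing from \cite{HJ} is assumed.

The argument of \cite{HJ} computes the variance from transition densities
and obtains Gaussian limits by inductions on cumulants and joint cumulants.
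It treats tightness through four lemmas, two nested partitions and a maximal
inequality of Billingsley. An erratum \cite{HJerr} points out that the
variance formula gives the mean of the variance conditional on $\eps$, and
that some proofs need modification on this account. (Our numbering and
detailed comparisons refer to the arXiv version of \cite{HJ}; for
\cite{HJerr} we rely on its abstract.)

We hold $\eps$ fixed, so that the particles are independent, and give each
particle an independent twin with the same starting point. This has two
uses.
\begin{itemize}
\item The variance of $N(I)$ is the expected number of particles that land
in $I$ while their twins do not. For given displacements, the starting points
for which this happens form an interval, in which we can simply count.
\item Exchanging particles with their twins at random attaches a fair sign
to each particle. Read from left to right, the signs form a simple random
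walk, whose maximum is controlled by the reflection principle.
\end{itemize}
The second step bounds the supremum over a whole interval at once. It
therefore replaces both the fine partition and the chaining that underlies
the moment criteria of Kolmogorov, Chentsov and Billingsley.

The tools are classical, and our contribution is the short proof that they
give. The random signs are the symmetrization method of empirical process
theory \cite{pollard}. The closest precedent for our Lemma~\ref{lem:max} is
the work of Marcus and Zinn \cite{MZ}, who use symmetrization to bound
empirical processes of variables that are not identically distributed.
Counts of independently displaced lattice points were studied by Lewis and
Govier \cite{LG} and, for the averaged variance in any dimension, by G\'acs
and Sz\'asz \cite{GS}. Yakir \cite{yakir} gives Fourier formulas for
Gaussian displacements. Araman and Glynn \cite{AG} obtain fractional Brownian
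motion in a different regime, where a heavy-tailed displacement law is held
fixed. Marckert \cite{marckert} has another elementary approach to empirical
processes, for identically distributed points.

Section 1 contains the counting lemma and the two variance theorems.
Section 2 records a Gaussian approximation. Section 3 proves the functional
limit theorem, using only Lemmas~\ref{lem:count} and \ref{lem:clt} from the
earlier sections.

\section{The independent particle system}

\subsection{Counting with an independent copy}

Fix $\alpha\in(0,2]$ and $c,a>0$. Let $X$, $X'$ and $X_j$,
$j\in\mathbb{Z}$, be L\'evy processes started from $0$, independent of each
other and of $\eps$, each with characteristic function
$\exp(-ct|\theta|^\alpha)$ at time $t$. Standard Brownian motion is the case
$\alpha=2$, $c=\frac12$. For $t>0$ put
\begin{equation*}
N_t(I):=\sum_{j\in\mathbb{Z}}\I[u_j+X_j(t)\in I].
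\end{equation*}
A subscript $\eps$ on $\Pp$, $\E$, $\Var$ or $\Cov$ means that $\eps$ is
held fixed. Changing $\eps$ amounts to translating $I$, so the averaged
number variance is
\begin{equation*}
V_t[L]:=\E\big[\Var_\eps N_t(0,L]\big].
\end{equation*}
All intervals in which we count have the form $(x,y]$. Almost surely no
particle is at $0$ at time $t$, so $N_t(0,L]$ agrees for all $L$ with the
count in $[0,L]$ used in \cite{HJ}.

\begin{lem}\label{lem:count}
We have
\begin{equation}\label{eq:min}
V_t[L]=\frac1a\,\E\big[L\wedge|X(t)-X'(t)|\big].
\end{equation}
Moreover, for every $\eps$ and every interval $I$ of length $L$,
\begin{equation}\label{eq:within1}
\big|\E_\eps N_t(I)-L/a\big|\le1,\qquad
\big|\Var_\eps N_t(I)-V_t[L]\big|\le1.
\end{equation}
\end{lem}

\begin{proof}
Let $n(J)$ be the number of starting points $u_j$ in $J$. If $J$ is an
interval of length $\ell$, then $|n(J)-\ell/a|\le1$, and the average of
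$n(J)$ over $\eps$ is $\ell/a$. Put $J=I-X(t)$ and $J'=I-X'(t)$. Particle $j$
lands in $I$ with probability $q_j=\Pp_\eps[u_j\in J]$, and
$q_j(1-q_j)=\Pp_\eps[u_j\in J\setminus J']$. Summing over $j$,
\begin{equation*}
\E_\eps N_t(I)=\E_\eps\, n(J),\qquad
\Var_\eps N_t(I)=\E_\eps\, n(J\setminus J').
\end{equation*}
The sets $J$ and $J\setminus J'$ are intervals, of lengths $L$ and
$L\wedge|X(t)-X'(t)|$, and they are independent of $\eps$. All three claims
follow.
\end{proof}

\subsection{The number variance and its growth}

An expression equivalent to \eqref{eq:min} is derived in \cite{HJ} from
transition densities. We now pass from it to the two variance theorems.

\begin{thm}\label{thm:formula}
For all $t,L>0$,
\begin{equation*}
V_t[L]=\frac La+\frac2\pi\int_0^\infty
\frac{e^{-2ct(\theta/a)^\alpha}}{\theta^2}
\Big[\cos\Big(\frac{L\theta}a\Big)-1\Big]\,\ud\theta .
\end{equation*}
\end{thm}

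\begin{proof}
Write $g_\theta(y)=1-\cos\theta y$, and recall that
\begin{equation}\label{eq:abs}
|y|=\frac2\pi\int_0^\infty g_\theta(y)\,\frac{\ud\theta}{\theta^2}.
\end{equation}
Since $g_\theta(L)g_\theta(y)=g_\theta(L)+g_\theta(y)
-\frac12g_\theta(L+y)-\frac12g_\theta(L-y)$, it follows that
\begin{equation*}
\frac2\pi\int_0^\infty g_\theta(L)g_\theta(y)\,\frac{\ud\theta}{\theta^2}
=L+|y|-\frac{|L+y|+|L-y|}2=L\wedge|y|.
\end{equation*}
Take $y=X(t)-X'(t)$. By \eqref{eq:min} and Tonelli's theorem,
\begin{equation}\label{eq:fourier}
V_t[L]=\frac2{\pi a}\int_0^\infty
(1-\cos L\theta)\big(1-e^{-2ct\theta^\alpha}\big)\,
\frac{\ud\theta}{\theta^2}.
\end{equation}
Expand the second bracket, apply \eqref{eq:abs} to the first resulting term,
and replace $\theta$ by $\theta/a$ in the other.
\end{proof}

\begin{thm}\label{thm:growth}
Fix $t>0$. Put $K=\frac{4ct}{\pi a}\Gamma(\alpha)\sin\frac{\pi\alpha}2$ and,
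for $\alpha>1$, $\kappa=\frac2{\pi a}(2ct)^{1/\alpha}\Gamma(1-1/\alpha)$. As
$L\to\infty$,
\begin{align*}
V_t[L]&\sim \frac{K}{1-\alpha}\,L^{1-\alpha}, &&0<\alpha<1,\\
V_t[L]&\sim K\log L, &&\alpha=1,\\
\kappa-V_t[L]&\sim \frac{K}{\alpha-1}\,L^{1-\alpha}, &&1<\alpha<2,\\
\kappa-V_t[L]&\sim \frac{16(ct)^{3/2}}{a\sqrt{2\pi}}\,
L^{-2}e^{-L^2/8ct}, &&\alpha=2.
\end{align*}
In particular, $V_t[L]$ diverges for $\alpha\le1$ and saturates to $\kappa$
for $\alpha>1$.
\end{thm}

\begin{proof}
The difference $X(t)-X'(t)$ has the law of $X(2t)$, so \eqref{eq:min} reads
\begin{equation*}
V_t[L]=\frac1a\int_0^L\Pp\big[|X(2t)|>y\big]\,\ud y .
\end{equation*}
If $\alpha>1$, then \eqref{eq:abs} and an integration by parts evaluate the
limit as $L\to\infty$:
\begin{equation*}
\frac1a\,\E|X(2t)|=\frac2{\pi a}\int_0^\infty
\big(1-e^{-2ct\theta^\alpha}\big)\frac{\ud\theta}{\theta^2}=\kappa .
\end{equation*}
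As $y\to\infty$, the standard tail estimates are
$\Pp[|X(2t)|>y]\sim aKy^{-\alpha}$ for $\alpha<2$
\cite[Property 1.2.15]{ST} and
$\Pp[|X(2t)|>y]\sim 4\sqrt{ct/2\pi}\;y^{-1}e^{-y^2/8ct}$ for $\alpha=2$.
Integrate the tail over $(0,L)$ when $\alpha\le1$, and over $(L,\infty)$ when
$\alpha>1$.
\end{proof}

\begin{rem}
The variance with $\eps$ random is $V_t[L]+\Var(\E_\eps N_t(0,L])$. The
second term is the correction noted in \cite{HJerr}, and by
\eqref{eq:within1} it is at most $1$. It is absent from the averaged number
variance and disappears in the scaling limits below.
\end{rem}

\section{Gaussian approximation of the counting function}

We use the central limit theorem for bounded summands. We recall its proof in
a form that allows infinite sums and degenerate limits.

\begin{lem}\label{lem:clt}
Let $\eta_j$ be countably many independent centered random variables with
$|\eta_j|\le b\le1$ and $v:=\sum_j\Var\,\eta_j<\infty$. Then
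\begin{equation*}
\Big|\E\exp\Big(i\sum_j\eta_j\Big)-e^{-v/2}\Big|\le bv .
\end{equation*}
\end{lem}

\begin{proof}
Let $v_j=\Var\,\eta_j\le b$. By Taylor's formula, $\E e^{i\eta_j}$ and
$e^{-v_j/2}$ differ from $1-v_j/2$ by at most $bv_j/6$ and $bv_j/8$
respectively. For numbers in the closed unit disc,
$|\prod z_j-\prod z_j'|\le\sum|z_j-z_j'|$. This proves the claim for finite
sums, and the partial sums converge in $L^2$.
\end{proof}

\begin{rem}
Let $\alpha\le1$ and fix $t$. Apply Lemma~\ref{lem:clt} under $\Pp_\eps$ to
the centered indicators in $N_t(0,L]$, multiplied by $\theta/\sqrt{V_t[L]}$.
By \eqref{eq:within1} and Theorem~\ref{thm:growth},
$(N_t(0,L]-L/a)/\sqrt{V_t[L]}$ converges in law to a standard normal variable
as $L\to\infty$. This is Proposition 2 of \cite{HJ}.
\end{rem}

\section{The rescaled fluctuations}

Let $\alpha\in(0,2]$ be arbitrary again, and write $\lambda=t^{1/\alpha}$.
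For $s\ge0$ define the fluctuation process and its conditionally centered
version by
\begin{equation*}
Z_t(s):=\frac{N_t(0,\lambda s]-\lambda s/a}{\sqrt\lambda},\qquad
Y_t(s):=\frac{N_t(0,\lambda s]-\E_\eps N_t(0,\lambda s]}{\sqrt\lambda}.
\end{equation*}
As in \cite{HJ}, let $\widehat Z_t$ be the continuous process obtained from
$Z_t$ by interpolating the counting function linearly between its jumps. The
particles almost surely occupy distinct sites, so interpolation changes the
count by at most $1$. Together with \eqref{eq:within1}, this gives
\begin{equation}\label{eq:close}
\sup_s|Z_t(s)-Y_t(s)|\le\lambda^{-1/2},\qquad
\sup_s|\widehat Z_t(s)-Y_t(s)|\le2\lambda^{-1/2}.
\end{equation}
We use no other property of the interpolation.

\subsection{Covariances and finite dimensional distributions}

Put
\begin{equation*}
f(s):=V_1[s],\qquad
\rho(r,s):=\tfrac12\big(f(r)+f(s)-f(|r-s|)\big).
\end{equation*}
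For $s>0$, the substitution $u=s\theta$ in \eqref{eq:fourier} gives $f$ in
the form used in \cite{HJ}:
\begin{equation*}
f(s)=\frac{4s}{a\pi}\int_0^\infty\frac{\sin^2(u/2)}{u^2}
\big(1-e^{-2c(u/s)^\alpha}\big)\,\ud u .
\end{equation*}

\begin{prop}\label{prop:fdd}
As $t\to\infty$, the finite dimensional distributions of $Z_t$ and of
$\widehat Z_t$ converge to those of a centered Gaussian process with
covariance $\rho$.
\end{prop}

\begin{proof}
Since $X(t)$ has the law of $\lambda X(1)$, formula \eqref{eq:min} gives
$V_t[\lambda s]=\lambda f(s)$. By \eqref{eq:within1},
\begin{equation*}
\big|\Var_\eps\big(Y_t(s)-Y_t(r)\big)-f(|s-r|)\big|\le1/\lambda .
\end{equation*}
As $Y_t(0)=0$, polarization shows that
$\Cov_\eps(Y_t(r),Y_t(s))\to\rho(r,s)$ uniformly in $\eps$. In particular,
$\rho$ is a covariance function.

Under $\Pp_\eps$, a linear combination $\sum_k\theta_kY_t(s_k)$ is a sum of
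independent centered terms, one for each particle, each bounded by
$\lambda^{-1/2}\sum_k|\theta_k|$. Lemma~\ref{lem:clt} therefore gives
\begin{equation*}
\E_\eps\exp\Big(i\sum_k\theta_kY_t(s_k)\Big)\longrightarrow
\exp\Big(-\frac12\sum_{k,l}\theta_k\theta_l\,\rho(s_k,s_l)\Big)
\end{equation*}
uniformly in $\eps$. Average over $\eps$ and use \eqref{eq:close}.
\end{proof}

\subsection{The functional limit theorem}

For a function $z$ on $[0,T]$, let $w(z,\delta)$ be the supremum of
$|z(s)-z(r)|$ over $r,s\in[0,T]$ with $|s-r|\le\delta$. We use the basic
criterion for weak convergence in $C[0,T]$
\cite[Theorems 5.1, 7.1 and 7.3]{bill}. Suppose that the finite dimensional
distributions of a sequence of continuous processes $\zeta_n$ converge
weakly, and that
\begin{equation*}
\lim_{\delta\to0}\limsup_{n\to\infty}\Pp[w(\zeta_n,\delta)\ge\gamma]=0
\qquad\text{for every }\gamma>0 .
\end{equation*}
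Then $\zeta_n$ converges weakly in $C[0,T]$ to a continuous process with the
limiting finite dimensional distributions.

\begin{thm}\label{thm:main}
Let $\alpha\in(0,2]$ and $c,a>0$. There is a continuous centered Gaussian
process $G$ with covariance $\rho$, and $\widehat Z_t\Rightarrow G$ as
$t\to\infty$ in $C[0,T]$, with the uniform topology, for every $T<\infty$.
\end{thm}

\begin{proof}
We may assume that $T$ is an integer. By \eqref{eq:close},
$w(\widehat Z_t,\delta)\le w(Y_t,\delta)+4\lambda^{-1/2}$. Hence
Proposition~\ref{prop:tight} below and Markov's inequality give
\begin{equation*}
\limsup_{t\to\infty}\Pp\big[w(\widehat Z_t,1/m)\ge2\gamma\big]
\le\frac{CT}{a^2\gamma^4\,m},
\end{equation*}
which tends to $0$ as $m\to\infty$. With Proposition~\ref{prop:fdd}, the
criterion applies along every sequence $t_n\to\infty$.
\end{proof}

\begin{prop}\label{prop:tight}
There is an absolute constant $C$ such that, for all positive integers $T,m$,
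all $t>0$ and every $\eps$,
\begin{equation*}
\E_\eps\big[w(Y_t,1/m)^4\big]\le
C\,Tm\Big(\frac1{am}+\frac2\lambda\Big)^2 .
\end{equation*}
\end{prop}

This follows from one inequality, valid for arbitrary independent points.

\begin{lem}\label{lem:max}
Let $(x_j)$ be a countable family of independent real random variables, and
let $r<r'$. Put $N(s)=\#\{j:r<x_j\le s\}$, and suppose that
$\mu:=\E N(r')<\infty$. Then
\begin{equation*}
\E\sup_{r\le s\le r'}|N(s)-\E N(s)|^4\le96\,(\mu^2+\mu).
\end{equation*}
\end{lem}

\begin{proof}
Write $\|\cdot\|$ for the supremum norm on $[r,r']$. Let $(x_j')$ be an
independent copy of $(x_j)$, and let $(\sigma_j)$ be independent fair signs,
independent of both families. Put
\begin{equation*}
R(s)=\sum_j\sigma_j\,\I[r<x_j\le s],
\end{equation*}
and define $N'$ and $R'$ in the same way as $N$ and $R$, with $x_j'$ in place
of $x_j$. Almost surely, all these sums have finitely many non-zero terms.
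Exchanging $x_j$ with $x_j'$ whenever $\sigma_j=-1$ preserves the joint law
of the two families and turns $N-N'$ into $R-R'$. By Jensen's inequality
conditionally on $(x_j)$, and then the triangle inequality in $L^4$,
\begin{equation*}
\E\|N-\E N\|^4\le\E\|N-N'\|^4=\E\|R-R'\|^4\le16\,\E\|R\|^4 .
\end{equation*}

Now condition on $(x_j)$, and list the $n=N(r')$ points in $(r,r']$ from left
to right, breaking ties by index. Their signs are the steps of a simple
random walk $S_0,\dots,S_n$, and $\|R\|\le\max_{k\le n}|S_k|$. The reflection
principle gives $\Pp[\max_{k\le n}|S_k|\ge y]\le2\,\Pp[|S_n|\ge y]$, and the
fourth moment of $S_n$ is $3n^2-2n\le3n^2$. Thus
\begin{equation*}
\E\|R\|^4\le6\,\E\big[N(r')^2\big]\le6\,(\mu^2+\mu),
\end{equation*}
where the last step holds because $N(r')$ is a sum of independent indicators.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
For $0\le k<Tm$, let $D_k$ be the supremum of $|Y_t(s)-Y_t(k/m)|$ over
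$k/m\le s\le(k+1)/m$. Apply Lemma~\ref{lem:max} under $\Pp_\eps$ to the
points $x_j=(u_j+X_j(t))/\lambda$ on this interval. By \eqref{eq:within1},
$\mu\le\lambda/(am)+1$, so
\begin{equation*}
\E_\eps D_k^4\le\frac{96\,(\mu+1)^2}{\lambda^2}
\le96\Big(\frac1{am}+\frac2\lambda\Big)^2 .
\end{equation*}
Two points at distance at most $1/m$ lie in the same interval or in adjacent
ones, so $w(Y_t,1/m)\le3\max_kD_k$. Therefore
$w(Y_t,1/m)^4\le81\sum_kD_k^4$, and the claim holds with $C=81\cdot96$.
\end{proof}

\begin{rem}
Every estimate above is uniform in $\eps$, so Theorem~\ref{thm:main} also
holds for any fixed shift of the lattice. Stability entered its proof only
through the scaling of $X(t)$ and the absence of atoms. The same proof
applies as $\lambda\to\infty$ to displacements $\lambda\xi_j$, where the
$\xi_j$ are i.i.d.\ with any atomless law and independent of $\eps$. In that
case $f(s)=a^{-1}\E[s\wedge|\xi_0-\xi_1|]$.
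\end{rem}

\begin{rem}
Proposition~\ref{prop:tight} also supplies an estimate that is missing from
the arXiv version of \cite{HJ}. Lemma 5 there, which rests on second moments,
gives a bound of order $t^{1/\alpha}\delta^2$ on an interval of length
$\delta$, but it is then applied without the factor $t^{1/\alpha}$. The fourth
moment in Lemma~\ref{lem:max} gives the required order $\delta^2$.
\end{rem}

\end{document}
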